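# Capacity of One-Round Quantum Private Information Retrieval over a Noisy Quantum Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the capacity of one-round quantum private information retrieval (QPIR) when $\mathsf n$ non-colluding servers store the same $\mathsf f$ files, share unlimited entanglement, and answer classical queries through independent uses of one finite-dimensional quantum channel. For every such channel, the vanishing-error capacity is the regularized maximum of a sum of two terms: the Holevo information of the individual links, weighted by the classical PIR capacity, and the total correlation of the channel outputs. With server secrecy against an honest user, only the second term remains. This answers a question of Song and Hayashi. For the qubit dephasing channel, we evaluate both capacities for all $\mathsf n$ and $\mathsf f$ by proving a sharp entropy inequality with quantum side information. Entanglement increases the QPIR capacity of this channel exactly when its coherence factor $\gamma$ satisfies $\gamma^{2\mathsf n}>(\mathsf n-1)/(\mathsf n^{\mathsf f}-1)$. For the erasure channel, we evaluate both capacities exactly for two servers, and to leading order in large dimension for more servers. The latter result shows that the regularization cannot be dropped.

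## I. Introduction

In private information retrieval (PIR) [2], a user obtains one of $\mathsf f$ files from $\mathsf n$ non-communicating servers, and no single server learns which one. Sun and Jafar [3] showed that the optimal number of file bits per downloaded bit is

$$c:=\frac{1-\mathsf n^{-1}}{1-\mathsf n^{-\mathsf f}}.$$

It becomes $1-\mathsf n^{-1}$ for symmetric PIR, where the other files must stay hidden from the user [4]. Song and Hayashi [1] showed that entangled servers with noiseless quantum links attain rate $1$ in both problems.

They left open the capacity over a noisy channel $\mathcal N$, observing that it lies between the quantum capacity of $\mathcal N$ and its classical capacity $C(\mathcal N)$. Later work on QPIR treats collusion [5], coded storage [6], and unresponsive servers [7], with answers that arrive intact or not at all. Banawan and Ulukus [8] studied PIR over noisy classical links. Shadman et al. [9] computed dense-coding rates when both halves of a given entangled state suffer noise. To our knowledge, no capacity formula for QPIR over a general quantum channel was known.

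We give such a formula for the one-round model of [1], with vanishing error and with the same finite-dimensional memoryless channel on every link. We then evaluate it for dephasing and erasure noise (Table I).

**Table I. One-round capacities in bits per channel use**

| Channel | No entanglement | QPIR | Symmetric QPIR |
|---|---|---|---|
| Any $\mathcal N$ | $c\,C(\mathcal N)$ | $\Gamma_c(\mathcal N)$, see (2) | $\Gamma_0(\mathcal N)$ |
| Noiseless qubit | $c$ | $1$ [1] | $1$ [1] |
| Qubit dephasing | $c$ | Eq. (10) | $1-\frac1{\mathsf n}h_2\big(\frac{1-\gamma^{\mathsf n}}2\big)$ |
| Qubit erasure, $\mathsf n=2$, arrival probability $q$ | $cq$ | $q\max\{q,c\}$ | $q\max\{q,\frac12\}$ |

The noisy problem differs from the noiseless one in several respects. Entanglement can help over a channel of zero quantum capacity. The formula can be strictly superadditive for erasure channels. A second round can increase the rate, which is impossible without noise [1].

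The protocol of [1] encodes with Weyl operators, which a general channel does not respect. Ours uses only permutations of channel inputs, since these commute with all memoryless noise. Encoding by permutations goes back to Shor [10] and Wang and Hayashi [11]. Wang [12] showed that permutations alone achieve the mutual information of a bipartite state, and our Lemma III.1 is a multipartite version of that fact. We make the servers apply such permutations without knowing the target file, using a non-abelian, truth-table version of the masked queries of [2]. The Sun–Jafar protocol runs simultaneously on the marginals. The converse adapts the recursion of [3].

The dephasing result rests on an inequality of the type of Mrs. Gerber's lemma [13], with quantum side information (Proposition V.1). Such inequalities were studied by Hirche and Reeb [14]. Related recent results are the sharp output entropy bounds for qubit channels of Beigi and Mehrabi [15] and the dephasing contraction inequality of Wilde [16]. We need a bound that allows arbitrary side information and is sharp at every value of both the input entropy and the side information. Its proof uses Frenkel's integral formula [17].

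Section II defines the problem and states the main theorem. Sections III and IV give the protocol and the converse. Sections V and VI treat dephasing and erasure, and Section VII concludes.

*Notations.* Logarithms are binary, $h_2$ is the binary entropy, and $x_+=\max\{x,0\}$. All systems are finite-dimensional. For $B=B_1\cdots B_{\mathsf n}$ and classical $U$, the conditional total correlation is

$$T(B|U):=\sum_t H(B_t|U)-H(B|U)\ge0.$$

## II. Noisy QPIR Protocol and Main Theorem

### A. Formal definition

*1) Protocol.* Fix $\mathsf n,\mathsf f\ge2$ and a channel $\mathcal N$ from $\mathcal A$ to $\mathcal B$. Every server stores $W=(W_1,\dots,W_{\mathsf f})$, where the files are independent and uniform on $\{0,\dots,\mathsf m-1\}$. The servers share a fixed state $\rho_{\rm prev}$, of which the user holds no part.

The user draws a uniform index $K$ and classical queries $Q=(Q_1,\dots,Q_{\mathsf n})$, with $(K,Q)$ independent of $W$. Server $t$ applies to its share a channel determined by $(Q_t,W)$, with output $\mathcal A^{\otimes\ell_t}$. This output passes through $\mathcal N^{\otimes\ell_t}$ and reaches the user as $B_t$. A measurement on $B=B_1\cdots B_{\mathsf n}$, determined by $(K,Q)$, gives the estimate $\hat W$.

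*2) Security.* The error probability, user secrecy, and server secrecy are

$$P_{\rm err}=\Pr[\hat W\ne W_K],\qquad S_{\rm user}=\max_tI(K;Q_t),\qquad S_{\rm serv}=I(W_{K^c};BQ|K).$$

Here $W_{K^c}$ denotes all files except $W_K$. A server learns about $K$ only through its query, so $S_{\rm user}$ also covers malicious servers. Server secrecy refers to honestly generated queries.

*3) Costs, rate, and capacity.* The upload cost is the total length of the queries. The download cost is $D=\sum_t\ell_t$, and the rate is $(\log\mathsf m)/D$.

The capacity $C_{\rm QPIR}(\mathcal N)$ is the supremum of the limit inferior of the rate over sequences of protocols with $\mathsf m\to\infty$, $P_{\rm err}\to0$, and $S_{\rm user}\to0$. For $C_{\rm sym}(\mathcal N)$ we also require $S_{\rm serv}/D\to0$. For $C_{\rm sep}(\mathcal N)$ we instead require $\rho_{\rm prev}$ to be fully separable.

### B. Main result

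Let $\{P_u,\rho_u\}$ be a finite ensemble on $\bigotimes_t\mathcal A^{\otimes\ell_t}$ with label $U$, and send every factor through $\mathcal N$. For $\kappa\in[0,1]$, put

$$J_\kappa:=\kappa\sum_{t=1}^{\mathsf n}I(U;B_t)+T(B|U).\tag{1}$$

Taking the supremum over ensembles with $\ell_1=\dots=\ell_{\mathsf n}=\ell$, define

$$\Gamma^{(\ell)}_\kappa(\mathcal N):=\frac1{\mathsf n\ell}\sup J_\kappa,\qquad\Gamma_\kappa(\mathcal N):=\sup_{\ell\ge1}\Gamma_\kappa^{(\ell)}(\mathcal N).\tag{2}$$

Call an ensemble *balanced* if neither $\ell_t$ nor $I(U;B_t)$ depends on $t$. Given any ensemble, the tensor product of its $\mathsf n$ cyclic shifts among the servers is balanced. It has length $\sum_t\ell_t$ at each server and value $\mathsf nJ_\kappa$. Hence balanced ensembles suffice for $\Gamma_\kappa$, and every ensemble satisfies

$$J_\kappa\le\Gamma_\kappa(\mathcal N)\sum_t\ell_t.\tag{3}$$

**Theorem II.1.** *For every finite-dimensional channel $\mathcal N$ and all $\mathsf n,\mathsf f\ge2$, the one-round capacities are*

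$$C_{\rm QPIR}(\mathcal N)=\Gamma_c(\mathcal N),\qquad C_{\rm sym}(\mathcal N)=\Gamma_0(\mathcal N),\qquad C_{\rm sep}(\mathcal N)=c\,C(\mathcal N).$$

*Every smaller rate is achievable with $S_{\rm user}=0$, with upload cost bounded as $\mathsf m\to\infty$, and, in the symmetric case, with $S_{\rm serv}=0$. Moreover,*

$$\Gamma_0=\Gamma_{1-1/\mathsf n}\le\Gamma_c\le\Gamma_0+C(\mathcal N)/\mathsf f.\tag{4}$$

*Proof.* The rate $c\,C(\mathcal N)$ is achieved by protecting the answers of the protocol of [3] with channel codes. The same query is reused for all segments of the files. Section III achieves $\Gamma_c$ and $\Gamma_0$. Section IV proves the three upper bounds and (4). ∎

**Remark II.1.** Entanglement does not help over an entanglement-breaking channel. In that case $B_t$ is prepared from a measurement outcome $Y_t$. A balanced ensemble with $\chi=I(U;B_t)\le\ell C(\mathcal N)$ satisfies

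$$T(B|U)=\sum_{t\ge2}I(B_{<t};B_t|U)\le\sum_{t\ge2}I(Y_{<t};B_t|U)\le(\mathsf n-1)\big(\ell C(\mathcal N)-\chi\big).$$

Since $\mathsf n-1\le\mathsf nc$, we get $\Gamma_c=c\,C(\mathcal N)$.

**Remark II.2.** Entanglement can help when the quantum capacity is zero. The qubit channel $\rho\mapsto\frac23\rho+\frac16\mathsf I$ has zero quantum capacity [22] and $C(\mathcal N)=1-h_2(1/6)<0.35$ [23]. For $\mathsf n=2$, a Bell pair gives the dense-coding value (cf. [9])

$$\Gamma_0\ge1-\tfrac12H\big(\tfrac7{12},\tfrac5{36},\tfrac5{36},\tfrac5{36}\big)>0.179,$$

whereas $C_{\rm sep}<0.178$ for $\mathsf f\ge6$.

**Remark II.3.** The strong converse of [1] fails whenever $\Gamma_c<C(\mathcal N)$. Downloading $W_1$ regardless of $K$ succeeds with probability about $1/\mathsf f$ at any rate below $C(\mathcal N)$.

## III. Construction of Protocol

### A. Preliminaries

We use three known results.

- **Sun–Jafar protocol [3].** There is a zero-error classical protocol for files of $\mathsf n^{\mathsf f}$ bits in which each query is independent of $K$. Each server returns $a=(\mathsf n^{\mathsf f}-1)/(\mathsf n-1)$ bits, determined by its query and the files. Note that $\mathsf n^{\mathsf f}/a=\mathsf nc$.
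- **Constant-composition coding [18], [19].** Suppose a classical-quantum channel has Holevo information $\chi$ for a rational input distribution $P$, and let $\epsilon>0$. For all large $b$ with $bP$ integral, there is a code of length $b$ with at least $2^{b(\chi-\epsilon)}$ codewords, all of type $P$, and maximal error at most $\epsilon$.
- **Gentle measurement [18], [20].** If $\sigma$ is a state, $0\le\Lambda\le\mathsf I$, and $\operatorname{Tr}\Lambda\sigma\ge1-\delta$, then $\|\sigma-\sqrt\Lambda\sigma\sqrt\Lambda\|_1\le2\sqrt\delta$.

Fix a balanced ensemble $\{P_u,\rho_u\}$. We may take $P$ rational, by approximating before balancing. We may also take $\ell=1$, by replacing $\mathcal N$ with $\mathcal N^{\otimes\ell}$. Write

$$\sigma_u=\mathcal N^{\otimes\mathsf n}(\rho_u),\qquad\chi=I(U;B_t),\qquad T=T(B|U).$$

For $\mathbf u=(u_1,\dots,u_b)$, let $\rho_{\mathbf u}=\bigotimes_i\rho_{u_i}$ and $\sigma_{\mathbf u}=\bigotimes_i\sigma_{u_i}$. Let $G_{\mathbf u}\subset S_b$ be the group of permutations that fix $\mathbf u$. A tuple $\mathbf g=(g_1,\dots,g_{\mathsf n})\in S_b^{\mathsf n}$ acts on states by permuting the $b$ systems of server $t$ according to $g_t$. This action commutes with the noise, and

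$$(g,\dots,g)\cdot\rho_{\mathbf u}=\rho_{\mathbf u}\qquad(g\in G_{\mathbf u}).\tag{5}$$

**Lemma III.1.** *For every $\epsilon>0$ there are arbitrarily large $b$, a sequence $\mathbf u$ of length $b$ and type $P$, an integer $L_2\ge b(T-\epsilon)$, and tuples $\mathbf g(w)\in G_{\mathbf u}^{\mathsf n}$ for $w\in\{0,1\}^{L_2}$, such that $w$ can be decoded from $\mathbf g(w)\cdot\sigma_{\mathbf u}$ with maximal error at most $\epsilon$.*

*Proof.* Take $\mathbf u_0$ of type $P$ and length $b_0$. Its stabilizer $G_0$ is a product of symmetric groups. By Schur–Weyl duality,

$$\mathcal B^{\otimes b_0}=\bigoplus_\lambda\mathcal U_\lambda\otimes\mathcal V_\lambda,$$

where the $\mathcal V_\lambda$ are inequivalent irreducible representations of $G_0$ and $\sum_\lambda\dim\mathcal U_\lambda$ is polynomially bounded in $b_0$. Averaging over $G_0$ measures $\lambda$ and replaces the state of $\mathcal V_\lambda$ by the maximally mixed state. It therefore factors through a system of polynomial dimension.

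Let $\bar\sigma$ be the average of $\mathbf g\cdot\sigma_{\mathbf u_0}$ over $G_0^{\mathsf n}$. Total correlation does not increase under local channels, and it is at most the sum of the logarithms of the local dimensions. So $\bar\sigma$ has total correlation $O(\log b_0)$. Its $\mathsf n$ marginals equal those of $\sigma_{\mathbf u_0}$. Thus the channel $\mathbf g\mapsto\mathbf g\cdot\sigma_{\mathbf u_0}$, with uniform input, has Holevo information

$$H(\bar\sigma)-H(\sigma_{\mathbf u_0})=b_0T-O(\log b_0).$$

Fix a large $b_0$ and code over $b_1$ uses of this channel. Let $\mathbf u$ consist of $b_1$ copies of $\mathbf u_0$. Since $G_0^{b_1}\subset G_{\mathbf u}$, the lemma follows. ∎

Choose $b,\mathbf u,\mathbf g$ as in the lemma, with $b$ large. Put $j=\lfloor b(\chi-\epsilon)_+/a\rfloor$ and $L_1=j\mathsf n^{\mathsf f}$. For each $t$, take a type-$P$ code $\{\mathbf u_t(\alpha):\alpha\in\{0,1\}^{ja}\}$ with maximal error at most $\epsilon$ for the marginal channel $u\mapsto\sigma_u^{B_t}$. Fix permutations $\pi_t(\alpha)\in S_b$ that carry $\mathbf u$ to $\mathbf u_t(\alpha)$.

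### B. Capacity-achieving QPIR protocol

*1) Protocol.* We first describe one block. Each file contributes a symbol $w_i=(w_i',w_i'')$ from the alphabet $\mathcal W=\{0,1\}^{L_1}\times\{0,1\}^{L_2}$. Write $\mathbf w=(w_1,\dots,w_{\mathsf f})$. The servers share $\rho_{\mathbf u}$.

**Step 1.** The user generates Sun–Jafar queries $Q_t'$ for the index $K$, and independently draws a uniformly random function $F:\mathcal W^{\mathsf f}\to G_{\mathbf u}$. Server $t$ receives $Q'_t$ and the full table of the function

$$F_t(\mathbf x):=g_t(x_K'')\,F(\mathbf x),\qquad\mathbf x\in\mathcal W^{\mathsf f}.$$

**Step 2.** Server $t$ computes its Sun–Jafar answer $\alpha_t\in\{0,1\}^{ja}$ for the files $w_1',\dots,w_{\mathsf f}'$. It applies the permutation $\pi_t(\alpha_t)F_t(\mathbf w)$ to its $b$ systems and transmits them.

**Step 3.** The user decodes each $\alpha_t$ from the systems of server $t$, using the square roots of the decoding operators as Kraus operators. These answers determine $w_K'$.

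**Step 4.** The user undoes each $\pi_t(\alpha_t)$ and decodes $w_K''$ by Lemma III.1.

*2) Security.* For every value of $K$, the table $F_t$ is uniform and independent of $Q'_t$. Hence $S_{\rm user}=0$.

By (5), the common factor $F(\mathbf w)$ has no effect. The user receives

$$\big(\pi_1(\alpha_1),\dots,\pi_{\mathsf n}(\alpha_{\mathsf n})\big)\cdot\mathbf g(w_K'')\cdot\sigma_{\mathbf u}.\tag{6}$$

Since $g_t(w_K'')$ fixes $\mathbf u$, the $t$-th marginal of (6) is the output state of the codeword $\mathbf u_t(\alpha_t)$. So Step 3 is entirely correct with probability at least $1-\mathsf n\epsilon$. By gentle measurement, the block error is at most $\epsilon':=\epsilon+2\sqrt{\mathsf n\epsilon}$, for every $\mathbf w$ and every query.

For long files, encode each file separately with a code of length $r$ over $\mathcal W$ and minimum distance greater than $4\epsilon'r$. The Gilbert–Varshamov bound allows

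$$\log\mathsf m\ge r\big[(1-4\epsilon')(L_1+L_2)-1\big].$$

Run the $r$ blocks with the same queries and with fresh copies of $\rho_{\mathbf u}$. Given $(W,K,Q)$, the block errors are independent. Their fraction is below $2\epsilon'$ with probability tending to one, so $P_{\rm err}\to0$ as $r\to\infty$.

For symmetric QPIR, set $j=0$. Then (6) depends only on the target file, and $S_{\rm serv}=0$.

*3) Upload cost, download cost, and rate.* The upload cost does not depend on $r$, and $D=\mathsf nbr$. Let $r\to\infty$, then $b\to\infty$, and then $\epsilon\to0$. The achieved rate tends to $c\chi+T/\mathsf n=J_c/\mathsf n$. In the symmetric case it tends to $T/\mathsf n=J_0/\mathsf n$. This proves achievability.

## IV. Converse

Take a sequence of protocols as in the definition of $C_{\rm QPIR}$, and put $L=\log\mathsf m$. A subscript $k$ on $I$ or $T$ means conditioning on $K=k$. Fano's inequality and the Holevo bound give $L=O(D)$, so $D\to\infty$.

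Let $S,S'$ be disjoint sets of file indices. We use three relations:

$$L\le I_k(W_k;B|W_{<k}Q)+o(D),\tag{7}$$

$$I_k(W_S;B|W_{S'}Q)\le\sum_tI_k(W_S;B_t|W_{S'}Q)+T_k(B|W_{S\cup S'}Q),\tag{8}$$

$$I_k(W_S;B_t|W_{S'}Q)=I_{k'}(W_S;B_t|W_{S'}Q)+o(D).\tag{9}$$

Relation (7) is Fano's inequality, since the error given $K=k$ is at most $\mathsf fP_{\rm err}$. In (8), the right side exceeds the left by $T_k(B|W_{S'}Q)\ge0$.

For (9), note that the state of $B_t$ given $(W,K,Q)$ depends only on $(W,Q_t)$. The two mutual informations are therefore averages of the same function of $Q_t$, which takes values in $[0,D\log\dim\mathcal B]$. By $S_{\rm user}\to0$ and Pinsker's inequality, the distributions of $Q_t$ given $k$ and given $k'$ have vanishing variational distance.

**QPIR.** Put $y_j=\sum_tI_1(W_{>j};B_t|W_{\le j}Q)$, so that $y_{\mathsf f}=0$. By (7) and the chain rule,

$$L\le I_k(W_{\ge k};B|W_{<k}Q)-I_k(W_{>k};B|W_{\le k}Q)+o(D).$$

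Bound the first term by (8). In the second, replace $B$ by $B_t$ using data processing, and average over $t$. With (9), this gives

$$L\le y_{k-1}-\frac{y_k}{\mathsf n}+T_k(B|WQ)+o(D).$$

Average these inequalities with the weights $\lambda_k=c\,\mathsf n^{1-k}$, which sum to one. The $y$-terms telescope to $cy_0$. Using (9) again,

$$L\le\sum_{k=1}^{\mathsf f}\lambda_k\Big[c\sum_tI_k(WQ;B_t)+T_k(B|WQ)\Big]+o(D).$$

Each bracket is $J_c$ for an ensemble with label $U=(W,Q)$. By (3), $L\le D\Gamma_c+o(D)$.

**Separable servers.** Write $\rho_{\rm prev}$ as a mixture of product states, and append the label of the mixture to every query. The label is independent of $(W,K,Q)$, so the argument above still applies. Now $T_k(B|WQ)=0$ and $I_k(WQ;B_t)\le\ell_tC(\mathcal N)$. Hence $L\le Dc\,C(\mathcal N)+o(D)$.

**Symmetric QPIR.** Relations (7)–(9) with $k=1$, together with (3), give

$$L\le\sum_tI_2(W_1;B_t|Q)+D\Gamma_0+o(D).$$

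Each term of the sum is at most $\mathsf fS_{\rm serv}=o(D)$.

**Proof of (4).** Without server secrecy, the same steps give

$$L\le\sum_tI_1(W_k;B_t|W_{<k}Q)+D\Gamma_0+o(D)$$

for every $k$. Average over $k$ and use $y_0\le DC(\mathcal N)$. This gives $\Gamma_c=C_{\rm QPIR}\le\Gamma_0+C(\mathcal N)/\mathsf f$.

The function $\kappa\mapsto\Gamma_\kappa$ is nondecreasing and does not involve $\mathsf f$, and $c>1-1/\mathsf n$. Letting $\mathsf f\to\infty$ yields $\Gamma_{1-1/\mathsf n}=\Gamma_0$.

## V. Capacity for the Dephasing Channel

For $\gamma\in[0,1]$, let $\mathcal D_\gamma(\rho)=\frac{1+\gamma}2\rho+\frac{1-\gamma}2\mathsf Z\rho\mathsf Z$. Its classical capacity is $1$. Define

$$\eta(y):=h_2\Big(\frac{1-\sqrt{1-y}}2\Big),\qquad0\le y\le1.$$

A qubit state $\rho$ has entropy $\eta(4\det\rho)$.

**Theorem V.1.** *For all $\mathsf n,\mathsf f\ge2$ and $\gamma\in[0,1]$,*

$$C_{\rm QPIR}(\mathcal D_\gamma)=c+\max_{0\le y\le1}\Big\{(1-c)\,\eta(y)-\frac1{\mathsf n}\,\eta\big((1-\gamma^{2\mathsf n})y\big)\Big\},\tag{10}$$

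$$C_{\rm sym}(\mathcal D_\gamma)=1-\frac1{\mathsf n}\,h_2\Big(\frac{1-\gamma^{\mathsf n}}2\Big).$$

*Furthermore, $C_{\rm QPIR}(\mathcal D_\gamma)>C_{\rm sep}(\mathcal D_\gamma)$ if and only if $\gamma^{2\mathsf n}>(\mathsf n-1)/(\mathsf n^{\mathsf f}-1)$.*

### A. Entropy inequalities

We have $\eta'(y)=\psi(1-y)/(2\ln2)$, where

$$\psi(s)=\frac{\operatorname{artanh}\sqrt s}{\sqrt s}=\sum_{j\ge0}\frac{s^j}{2j+1}.$$

Hence $\eta$ is increasing and concave, and its inverse $v:[0,1]\to[0,1]$ is increasing and convex. Define the mean

$$\Phi(x,i):=\eta\big((1-\gamma^2)v(x)+\gamma^2v(i)\big).$$

It is nondecreasing in both arguments and lies between them.

**Lemma V.1.** *$\Phi$ is jointly convex on $[0,1]^2$.*

The channel $\mathcal D_\gamma$ has the isometric extension $|x\rangle\mapsto|x\rangle|\varphi_x\rangle$, where $\langle\varphi_0|\varphi_1\rangle=\gamma$. For a bit string $x$, let $\varphi_x$ be the corresponding pure product state.

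**Proposition V.1.** *Let $X$ take values in $\{0,1\}^\ell$, and let $M$ be any finite-dimensional quantum system. Every state of the form $\sum_xP(x)|x\rangle\langle x|\otimes\omega_x^M\otimes\varphi_x^E$ satisfies*

$$\frac{I(X;ME)}\ell\ge\Phi\Big(\frac{H(X)}\ell,\frac{I(X;M)}\ell\Big).$$

Equality holds for i.i.d. bits when $M$ encodes each bit separately in one of two fixed pure states. Lemma V.1 and Proposition V.1 are proved in Appendices A and B. We apply them to one server at a time.

**Lemma V.2.** *Let $X_1,\dots,X_{\mathsf n}\in\{0,1\}^\ell$ have any joint distribution. Prepare $E_t$ in the state $\varphi_{X_t}$, and put $\bar x=\frac1{\mathsf n\ell}\sum_tH(X_t)$. Then*

$$H(E_1\cdots E_{\mathsf n})\ge\ell\,\eta\big((1-\gamma^{2\mathsf n})v(\bar x)\big).$$

*Proof.* Order the indices so that $x_t:=H(X_t)/\ell$ is nondecreasing. Put $s_t=H(E_{\le t})/\ell$ and $i_t=I(X_t;E_{<t})/\ell$. Then $i_t\le\min\{x_t,s_{t-1}\}$. Since $E_t$ is pure given $X_t$, Proposition V.1 with $M=E_{<t}$ gives

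$$s_t-s_{t-1}=\frac{I(X_t;E_t|E_{<t})}\ell\ge\Phi(x_t,i_t)-i_t\ge0.\tag{11}$$

On $[0,x_t]$, the function $i\mapsto\Phi(x_t,i)-i$ is convex and nonnegative, and it vanishes at $x_t$. It is therefore nonincreasing.

Define $\tilde s_0=0$ and $\tilde s_t=\Phi(x_t,\tilde s_{t-1})$. The ordering ensures $\tilde s_t\le x_t$. We show $s_t\ge\tilde s_t$ by induction. If $s_{t-1}\ge x_t$, then $s_t\ge x_t\ge\tilde s_t$. Otherwise $i_t\le s_{t-1}<x_t$, and (11) gives $s_t\ge\Phi(x_t,s_{t-1})\ge\tilde s_t$.

Finally, Chebyshev's sum inequality and the convexity of $v$ give

$$v(\tilde s_{\mathsf n})=\sum_t(1-\gamma^2)\gamma^{2(\mathsf n-t)}v(x_t)\ge\frac{1-\gamma^{2\mathsf n}}{\mathsf n}\sum_tv(x_t)\ge(1-\gamma^{2\mathsf n})v(\bar x).\qquad∎$$

### B. Proof of Theorem V.1

Put $\beta=1-\gamma^{2\mathsf n}$. We show that, for every $\kappa\in[0,1]$,

$$\Gamma_\kappa(\mathcal D_\gamma)=\kappa+\max_y\Big\{(1-\kappa)\eta(y)-\frac{\eta(\beta y)}{\mathsf n}\Big\}.\tag{12}$$

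First rewrite (1) as

$$J_\kappa=\kappa\sum_tH(B_t)+\sum_uP_u\Big[(1-\kappa)\sum_tH(B_t|U=u)-H(B|U=u)\Big].\tag{13}$$

Fix one input $\rho_u$, and let $X_t$ be the outcome of measuring the $t$-th share in the computational basis. For this input, $H(B_t)\le H(X_t)$. The environment $E=E_1\cdots E_{\mathsf n}$ is in the state described in Lemma V.2.

We also have $H(B)\ge H(E)$, as is standard for dephasing channels [21]. To see this, decompose $\rho_u$ into pure states with label $V$. Then $H(B|V)=H(E|V)$. Moreover $I(V;B)\ge I(V;E)$, because $E$ can be prepared by measuring $B$.

By Lemma V.2, each bracket in (13) is thus at most $\ell\,[(1-\kappa)\mathsf n\bar x-\eta(\beta v(\bar x))]$. The first term of (13) is at most $\kappa\mathsf n\ell$. Setting $y=v(\bar x)$ proves the upper bound in (12).

For the lower bound, take $\ell=1$ and choose with equal probability between

$$\sqrt{1-\lambda}\,|0\cdots0\rangle+\sqrt\lambda\,|1\cdots1\rangle$$

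and the same state with $\lambda$ replaced by $1-\lambda$. With $y=4\lambda(1-\lambda)$, we have $H(B_t)=1$, $H(B_t|U)=\eta(y)$, and $H(B|U)=\eta(\beta y)$. This proves (12), and hence (10).

The function $y\eta'(y)$ is increasing, because $(1-s)\psi(s)=1-\sum_{j\ge1}2s^j/(4j^2-1)$. For $\kappa=0$, the maximum in (12) is therefore attained at $y=1$. This gives $C_{\rm sym}$.

Concavity gives $\eta(\beta y)\ge\beta\eta(y)$, and $\eta(\beta y)/\eta(y)\to\beta$ as $y\to0$. So the maximum in (10) is positive exactly when $\beta<\mathsf n(1-c)$. Since $\mathsf n(1-c)=1-(\mathsf n-1)/(\mathsf n^{\mathsf f}-1)$, this is the stated threshold. ∎

## VI. Capacity for the Erasure Channel

Let $\mathcal E_{p,d}$ erase a $d$-dimensional input with probability $p<1$, and put $q=1-p$. Define

$$\zeta:=\begin{cases}(1-2p)_+,&\mathsf n=2,\\[2pt] \big((1-2p)_+/q\big)^{\mathsf n},&\mathsf n\ge3.\end{cases}$$

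**Theorem VI.1.** *For all $\mathsf n,\mathsf f,d\ge2$,*

$$C_{\rm QPIR}(\mathcal E_{p,d})\le q\max\Big\{c,\frac{\mathsf n-1+\zeta}{\mathsf n}\Big\}\log d,\qquad C_{\rm sym}(\mathcal E_{p,d})\le q\,\frac{\mathsf n-1+\zeta}{\mathsf n}\log d.$$

*Both bounds are equalities if $\mathsf n=2$ or $p\ge1/2$. In the remaining cases, the ratio of the two sides of each bound tends to $1$ as $d\to\infty$.*

### A. Converse bound

Fix a state in which each server holds $\ell$ qudits. For $\mathbf a\in[0,1]^{\mathsf n}$, select each qudit of server $t$ independently with probability $a_t$. Let $\Omega(\mathbf a)$ be the expected entropy of the selected qudits, averaged also over all relabelings of the servers. Write $\mathbf e_t$ for the unit vectors and $\mathbf 1$ for their sum.

**Lemma VI.1.** $\Omega(q\mathbf 1)\ge(1-\zeta)\,\Omega(q\mathbf e_1)$.

*Proof.* The expected entropy is affine in each individual selection probability. Its mixed second derivatives are nonpositive by strong subadditivity. Hence $\Omega$ is concave in each coordinate. Weak monotonicity, applied to three disjoint random sets, gives

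$$\Omega(\mathbf a+\mathbf b)+\Omega(\mathbf a+\mathbf b')\ge\Omega(\mathbf b)+\Omega(\mathbf b')\qquad\text{if }\mathbf a+\mathbf b+\mathbf b'\le\mathbf 1.\tag{14}$$

Put $h=\Omega(q\mathbf e_1)$. If $p\ge1/2$, the claim is (14) with $\mathbf b=\mathbf b'=q\mathbf e_1$ and $\mathbf a=q(\mathbf 1-\mathbf e_1)$.

Now let $p<1/2$ and $\theta=p/q$. Let $s_j$ be the value of $\Omega$ with $j$ coordinates equal to $p$ and the rest zero. Let $r_j$ be the value when one of those zeros is replaced by $q$. Thus $s_0=0$ and $r_0=h$. Taking $\mathbf b=\mathbf b'=p\mathbf 1$ and $\mathbf a=(q-p)\mathbf 1$ in (14) gives $\Omega(q\mathbf 1)\ge s_{\mathsf n}$. Concavity gives

$$s_{j+1}\ge(1-\theta)s_j+\theta r_j.\tag{15}$$

For $\mathsf n=2$, apply (14) with $(\mathbf a,\mathbf b,\mathbf b')=(p\mathbf e_1,p\mathbf e_2,q\mathbf e_2)$ to get $s_2+r_1\ge s_1+h$. Together with (15), this yields

$$(1+\theta)s_2\ge s_1+\theta h\ge2\theta h,$$

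that is, $s_2\ge2ph$.

For $\mathsf n\ge3$, the choice $(p\mathbf e_1,q\mathbf e_2,q\mathbf e_3)$ gives $r_1\ge h$. For $2\le j<\mathsf n$, the choice

$$\mathbf a=p(\mathbf e_3+\dots+\mathbf e_{j+1}),\qquad\mathbf b=p\mathbf e_1+q\mathbf e_2,\qquad\mathbf b'=q\mathbf e_1+p\mathbf e_2$$

gives $r_j\ge r_1$. So every $r_j$ is at least $h$, and (15) yields $s_{\mathsf n}\ge(1-(1-\theta)^{\mathsf n})h$. ∎

The entropies of the erasure patterns cancel in (13). Let $\Omega_u$ belong to $\rho_u$, and let $\bar\Omega$ belong to the average state. Then

$$J_\kappa=\kappa\mathsf n\,\bar\Omega(q\mathbf e_1)+\sum_uP_u\big[(1-\kappa)\mathsf n\,\Omega_u(q\mathbf e_1)-\Omega_u(q\mathbf 1)\big].$$

Lemma VI.1 and $0\le\Omega(q\mathbf e_1)\le\ell q\log d$ give

$$\Gamma_\kappa^{(\ell)}(\mathcal E_{p,d})\le q\max\Big\{\kappa,\frac{\mathsf n-1+\zeta}{\mathsf n}\Big\}\log d.\tag{16}$$

This proves both upper bounds.

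### B. Achievability

Independent uniform basis states give $\Gamma_\kappa\ge\kappa q\log d$. With (4), this settles $p\ge1/2$. For $p<1/2$, it remains to bound $\Gamma_0$ from below, since $\Gamma_c\ge\Gamma_0$. If $\mathsf n=2$, one maximally entangled pair has output mutual information $2q^2\log d$, which matches (16).

For $\mathsf n\ge3$, we use a coherent multivariate version of bivariate polynomial secret sharing [24]. Fix $\ell$ and put $k=\lceil q\ell\rceil$. Let $\mathbb F$ be the field with $\log|\mathbb F|=\lfloor k^{1-\mathsf n}\log d\rfloor$. For large $d$, it contains distinct elements $\alpha_1,\dots,\alpha_\ell$. Consider

$$|\Psi\rangle\ \propto\ \sum_f\ \bigotimes_{t=1}^{\mathsf n}\bigotimes_{i=1}^\ell\big|\,f|_{x_t=\alpha_i}\big\rangle,$$

where $f$ ranges over the polynomials in $\mathbb F[x_1,\dots,x_{\mathsf n}]$ of degree less than $k$ in each variable. Each restriction has $k^{\mathsf n-1}$ coefficients, so it fits in one qudit.

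Suppose server $t$ loses $e_t$ qudits, and measure entropy in units of $\log|\mathbb F|$. Any $k$ restrictions in one variable are independent and uniform, and they determine $f$. The full share of any other server also determines $f$, so the marginal of server $t$ is diagonal. Its surviving qudits therefore have entropy $k^{\mathsf n-1}\min\{\ell-e_t,k\}$.

Since $|\Psi\rangle$ is pure, the joint entropy of all surviving qudits equals that of all erased qudits. This is at most the Shannon entropy of the erased restrictions. These restrictions all vanish exactly when $f$ is divisible by every corresponding factor $x_t-\alpha_i$. Such polynomials form a space of dimension $\prod_t(k-e_t)_+$, so that Shannon entropy is $k^{\mathsf n}-\prod_t(k-e_t)_+$. Hence

$$\Gamma_0\ge\frac{\log|\mathbb F|}{\mathsf n\ell}\ \mathbb E\Big[k^{\mathsf n-1}\sum_t\min\{\ell-e_t,k\}-k^{\mathsf n}+\prod_t(k-e_t)_+\Big].$$

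Divide by $\log d$, let $d\to\infty$, and then let $\ell\to\infty$. Since $e_t/\ell\to p$ in probability, the right side tends to $q(\mathsf n-1+\zeta)/\mathsf n$. This completes the proof of Theorem VI.1. ∎

**Remark VI.1 (Regularization is necessary).** Let $\mathsf n=3$ and $p=1/3$. For $\ell=1$, (14) gives $\Omega(\mathbf e_1+\mathbf e_2)\ge\Omega(\mathbf e_1)$. Keeping only the events that one or two qudits arrive,

$$\Omega(q\mathbf 1)\ge3pq\,\Omega(\mathbf e_1)=\Omega(q\mathbf e_1).$$

As in (16), this gives $\Gamma^{(1)}_\kappa\le\frac23\max\{\kappa,\frac23\}\log d$. However, $\Gamma_0/\log d\to\frac23\cdot\frac{17}{24}$. Thus $\Gamma_0>\Gamma_0^{(1)}$ for large $d$. Also $\Gamma_c>\Gamma_c^{(1)}$ for large $d$ when $\mathsf f\ge3$, because then $c\le9/13<17/24$.

**Remark VI.2 (A second round helps).** Let $\mathsf n=2$ and $0<p\le1-c$, so the one-round capacity is $q^2\log d$. Encode each file with an erasure code over $\mathbb Z_d^2$ of length $r$ and rate close to $q^2$. Run the protocol of [1] symbol by symbol, with server 1 transmitting first.

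The user then tells server 2 which qudits arrived. This list is independent of $K$, and sending it takes upload linear in $r$. Server 2 transmits only the partners of those qudits, up to a limit of $(q+\epsilon)r$. The rate approaches $\frac{2q^2}{1+q}\log d$, which exceeds $q^2\log d$.

## VII. Conclusion

We have characterized the one-round QPIR capacity of every finite-dimensional memoryless channel, for non-colluding servers with identical links and unlimited entanglement. Information visible on a single link is retrieved at the classical PIR rate $c$. Information carried by correlations among the links is retrieved at full rate. For qubit dephasing, weighted GHZ states are optimal. For erasure with two servers, Bell pairs or classical coding are optimal. With more servers and large dimension, states entangled across channel uses can do strictly better than any single-use ensemble.

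The exact erasure capacity for $\mathsf n\ge3$, fixed $d$, and $0<p<1/2$ remains open. So does the multi-round noisy capacity, which differs from the one-round capacity by Remark VI.2. Finally, our queries have size exponential in $\mathsf f$, although their size does not grow with the files. It would be useful to know whether shorter queries attain the capacity of every channel.

## Appendix A: Proof of Lemma V.1

We first show that $\Theta(y):=-\eta'(y)/\eta''(y)$ is concave on $(0,1)$. With $s=1-y$, we have $\Theta=\psi/\psi'$. Its derivative in $s$ is $1-\psi\psi''/\psi'^2$, so it suffices to show that $\psi\psi''/\psi'^2$ is increasing.

The series for $\psi$ gives $2s\psi'+\psi=(1-s)^{-1}$, and hence $2s\psi''+3\psi'=(1-s)^{-2}$. Substitute $s=\tanh^2(\xi/2)$, and put $w=(1-s)\psi=\xi/\sinh\xi$. Then

$$\frac{\psi\psi''}{\psi'^2}=\frac{w\big[\frac{2s}{1-s}-3(1-w)\big]}{(1-w)^2}=\frac{\xi\,[\sinh\xi\,(\cosh\xi-4)+3\xi]}{(\sinh\xi-\xi)^2}=\frac{\sum_{m\ge3}r_mb_m\xi^{2m}}{\sum_{m\ge3}b_m\xi^{2m}},$$

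where

$$b_m=\frac{2(4^{m-1}-2m)}{(2m)!}>0,\qquad r_m=\frac{m(4^{m-1}-4)}{4^{m-1}-2m}=m+\frac{2m(m-2)}{4^{m-1}-2m}.$$

For $m\ge3$ we have $2m(m-1)<4^{m-1}$, so $m<r_m<m+1$. Thus $r_m$ is increasing. The derivative of the quotient with respect to $\ln\xi$ is the covariance of $r_m$ and $2m$ under weights proportional to $b_m\xi^{2m}$. This covariance is positive, so $\Theta$ is concave.

We now follow the classical criterion for convexity of a quasi-arithmetic mean [25]. Note that $v'(x)^2/v''(x)=\Theta(v(x))$. Move $(x_1,x_2)$ along a line in the open square with velocity $(\dot x_1,\dot x_2)$. Put $(\lambda_1,\lambda_2)=(1-\gamma^2,\gamma^2)$ and $\mu=\Phi(x_1,x_2)$. Differentiating $v(\mu)=\sum_i\lambda_iv(x_i)$ twice gives

$$v'(\mu)\,\ddot\mu=\sum_i\lambda_iv''(x_i)\dot x_i^2-\frac{\big(\sum_i\lambda_iv'(x_i)\dot x_i\big)^2}{\Theta(v(\mu))}.$$

By the Cauchy–Schwarz inequality, the last numerator is at most

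$$\Big(\sum_i\lambda_i\Theta(v(x_i))\Big)\Big(\sum_i\lambda_iv''(x_i)\dot x_i^2\Big).$$

The first factor is at most $\Theta(v(\mu))$ by concavity. Hence $\ddot\mu\ge0$. Continuity extends convexity to the closed square. ∎

## Appendix B: Proof of Proposition V.1

The cases $\gamma=0$ and $\gamma=1$ are immediate, so let $0<\gamma<1$. Steps 1–3 treat $\ell=1$, and Step 4 treats general $\ell$.

We use Frenkel's formula [17]. For states $\rho,\sigma$, the relative entropy in nats is

$$D(\rho\|\sigma)=\int_{-\infty}^\infty\frac{\operatorname{Tr}\big((1-t)\rho+t\sigma\big)_-}{|t|\,(t-1)^2}\,dt,\tag{17}$$

where $A_-=(|A|-A)/2$.

**Step 1: Integral representation.** Let $|\omega_x\rangle_{MR}$ purify $\omega_x^M$. Let $\rho$ be the marginal on $AR$ of $\sum_x\sqrt{P(x)}\,|x\rangle_A|\omega_x\rangle_{MR}$. With $\mathsf Z$ acting on the qubit $A$, define

$$\rho_\tau=\tfrac{1+\tau}2\,\rho+\tfrac{1-\tau}2\,\mathsf Z\rho\mathsf Z=\rho_0+\tau\Delta\qquad(\tau\in\mathbb R).$$

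Here $\rho_0$ commutes with $\mathsf Z$, and $\Delta$ anticommutes with it. For all $\tau$, we have $\operatorname{Tr}\rho_\tau=1$ and $\operatorname{Tr}\mathsf Z\rho_\tau=z:=P(0)-P(1)$.

Complementary marginals of a pure state have equal entropy. Therefore

$$H(\rho_1)=H(M),\qquad H(\rho_\gamma)=H(ME),\qquad H(\rho_0)=H(XM)=H(XME).$$

So $f(\delta):=H(\rho_0)-H(\rho_\delta)$ satisfies $f(1)=H(X|M)$ and $f(\gamma)=H(X|ME)$.

For $0<\delta\le1$, the state $\rho_0$ is the pinching of $\rho_\delta$, so $f(\delta)\ln2=D(\rho_\delta\|\rho_0)$. Substitute $\tau=(1-t)\delta$ in (17). The function $\operatorname{Tr}(\rho_\tau)_-=(\|\rho_\tau\|_1-1)/2$ is even and vanishes on $[-1,1]$. This gives

$$f(\delta)=\frac{\delta^2}{\ln2}\int_1^\infty\frac{\|\rho_\tau\|_1-1}{\tau(\tau^2-\delta^2)}\,d\tau.\tag{18}$$

**Step 2: A trace-norm inequality.** We claim that

$$\tau\longmapsto\frac{\|\rho_\tau\|_1^2-z^2}{\tau^2}\quad\text{is nonincreasing on }(0,\infty).\tag{19}$$

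Let $0<\tau<\tau'$ and $\beta=\tau/\tau'$. Choose a Hermitian unitary $S$ with $\operatorname{Tr}S\rho_{\tau'}=\|\rho_{\tau'}\|_1$. Write $S=S_0+S_1$, where $S_0$ commutes with $\mathsf Z$ and $S_1$ anticommutes with it. From $S^2=\mathsf I$, we get $S_0^2+S_1^2=\mathsf I$ and $S_0S_1+S_1S_0=0$. For an angle $\vartheta$, put

$$Y=\beta\cos\vartheta\,S_0+\sqrt{1-\beta^2}\sin\vartheta\,\mathsf Z,\qquad S'=Y+\cos\vartheta\,S_1.$$

Since $S_0$ and $\mathsf Z$ commute, the scalar Cauchy–Schwarz inequality gives $Y^2\le\cos^2\vartheta\,S_0^2+\sin^2\vartheta\,\mathsf I$. Since $S_1$ anticommutes with $Y$,

$$S'^2=Y^2+\cos^2\vartheta\,S_1^2\le\mathsf I.$$

Consequently,

$$\|\rho_\tau\|_1\ge\operatorname{Tr}S'\rho_\tau=\beta\|\rho_{\tau'}\|_1\cos\vartheta+\sqrt{1-\beta^2}\,z\sin\vartheta.$$

Maximizing over $\vartheta$ yields $\|\rho_\tau\|_1^2\ge\beta^2\|\rho_{\tau'}\|_1^2+(1-\beta^2)z^2$, which is (19).

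**Step 3: Comparison with a qubit.** We have $v(H(X))=1-z^2$. Define $r\ge0$ by $r^2=v(H(X))-v(I(X;M))$. With Pauli matrices $\mathsf X,\mathsf Z$, let

$$\tilde\rho_\tau=\tfrac12(\mathsf I+z\mathsf Z+\tau r\mathsf X).$$

Then $\tilde\rho_1$ is a state, and

$$H(\tilde\rho_0)=H(X),\qquad H(\tilde\rho_1)=I(X;M),\qquad H(\tilde\rho_\gamma)=\Phi\big(H(X),I(X;M)\big).$$

The function $\tilde f(\delta)=H(\tilde\rho_0)-H(\tilde\rho_\delta)$ satisfies (18) with $\tilde\rho$ in place of $\rho$, and $\tilde f(1)=f(1)$.

Put $e(\tau)=\|\rho_\tau\|_1-\|\tilde\rho_\tau\|_1$. We have $\|\rho_\tau\|_1\ge1$ and $\|\tilde\rho_\tau\|_1=\max\{1,\sqrt{z^2+r^2\tau^2}\}$. Hence $e(\tau)<0$ exactly when the quotient in (19) is less than $r^2$. By Step 2, there is $\tau_0\in[1,\infty]$ such that $e\ge0$ on $(1,\tau_0)$ and $e<0$ on $(\tau_0,\infty)$.

The equality $f(1)=\tilde f(1)$ says that

$$\int_1^\infty\frac{e(\tau)}{\tau(\tau^2-1)}\,d\tau=0.$$

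This integral converges absolutely, because both instances of (18) have nonnegative integrands and are finite. The function $k(\tau)=(\tau^2-1)/(\tau^2-\gamma^2)$ is increasing, with $k(\infty)=1$. Therefore

$$f(\gamma)-\tilde f(\gamma)=\frac{\gamma^2}{\ln2}\int_1^\infty\big(k(\tau)-k(\tau_0)\big)\frac{e(\tau)}{\tau(\tau^2-1)}\,d\tau\le0.$$

It follows that $I(X;ME)=H(X)-f(\gamma)\ge H(\tilde\rho_\gamma)$. This is the proposition for $\ell=1$.

**Step 4: General $\ell$.** Write $X=(X^{(1)},\dots,X^{(\ell)})$ and $E=E^{(1)}\cdots E^{(\ell)}$. Let $V_j=(X^{(1)},\dots,X^{(j-1)})$. Apply the case $\ell=1$ conditionally on each value of $V_j$. The chain rule, data processing, and two applications of Lemma V.1 give

$$\begin{aligned}
I(X;ME)&\ge\sum_{j=1}^\ell I(X^{(j)};ME^{(j)}|V_j)\\
&\ge\sum_{j=1}^\ell\Phi\big(H(X^{(j)}|V_j),\,I(X^{(j)};M|V_j)\big)\\
&\ge\ell\,\Phi\Big(\frac{H(X)}\ell,\frac{I(X;M)}\ell\Big).\qquad∎
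\end{aligned}$$
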